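# No Free Lunch From One Identity: A Short Proof for Random Feature Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget of $M$ random features can be spent on one ridge regression model or shared among $K$ models whose outputs are averaged. Ruben, Tong, Chaudhry and Pehlevan proved that the deterministic equivalent test risk at optimal ridge increases with $K$. We give a simpler proof of their theorem, including the strict inequality. A single subtraction puts the risk in the form $B+C/(M-KN_0)$, where $B$, $C$ and $N_0$ are positive and, at fixed renormalized ridge, independent of $K$ and $M$. Monotonicity in $K$ can then be read off the denominator. The same identity yields the "more is better" theorem for ensembles and an explicit near-optimality bound in the overparameterized regime.

## 1. Introduction

Averaging independently trained predictors reduces variance, but so does enlarging a single predictor. When the total number of parameters is limited, the two strategies compete.

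Random-feature ridge regression (RFRR) (Rahimi & Recht, 2007) allows a precise comparison, because its test risk has an explicit deterministic equivalent (Simon et al., 2023; Atanasov et al., 2024; Defilippis et al., 2024). Simon et al. used this formula to show that more features and more data help a single model at optimal ridge. Their method is to compare two models after retuning the ridge so that a *renormalized* ridge $\kappa$ stays fixed. Ruben et al. (2025) applied the method to ensembles and proved a "no free lunch" theorem: at a fixed total feature count, fewer members are better. Their proof, the only one we know of, treats $1/K$ as a continuous variable. It splits the variance into a noise term and two signal terms, and establishes the sign of the derivative of each.

In this work, we keep the comparison at fixed $\kappa$ and replace the rest of the argument by an identity. The variance of a member with $N$ features is exactly $C/(N-N_0)$ (eq. 5). Each member therefore forfeits $N_0>0$ of its features, and an ensemble pays this price $K$ times (eq. 8). The theorem follows with no splitting of the variance and no differentiation (Theorem 4.1). We also check that an optimal ridge exists, which the strict inequality needs and the original proof takes as given.

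## 2. Preliminaries

### 2.1 Random Features and Task Eigenstructure

We use the setting of Ruben et al. (2025). There are $P$ training examples, labeled by a target $f_*$ plus independent noise of variance $\sigma_\epsilon^2$. Each of $K$ members draws $N$ independent features $g(v_n^k,\cdot)$ and performs kernel ridge regression, with ridge $\lambda\ge0$, using the kernel $\frac1N\sum_n g(v_n^k,x)g(v_n^k,x')$. The ensemble outputs the mean of the $K$ predictions. Its total size is $M=KN$.

The infinite-feature kernel has eigenvalues $\eta_t\ge0$ and orthonormal eigenfunctions $\phi_t$, and $f_*=\sum_t\bar w_t\sqrt{\eta_t}\,\phi_t$. Features and target are square-integrable, so $\sum_t\eta_t$ and $\sum_t\bar w_t^2\eta_t$ are finite. Throughout, the spectrum has infinite rank: infinitely many $\eta_t$ are positive.

The task has a *learnable component* if $\sum_t\bar w_t^2\eta_t>0$. The risk of the zero predictor is
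$$R\equiv\sigma_\epsilon^2+\sum_t\bar w_t^2\eta_t .$$
If $R=0$, all risks vanish and there is nothing to prove, so we assume $R>0$.

### 2.2 Degrees of Freedom

For $\kappa>0$, let
$$\mathrm{Df}_n(\kappa)\equiv\sum_t\frac{\eta_t^n}{(\eta_t+\kappa)^n},\qquad \mathrm{tf}_n(\kappa)\equiv\sum_t\frac{\bar w_t^2\eta_t^n}{(\eta_t+\kappa)^n}.$$
We usually omit the argument. Comparing terms gives $0<\mathrm{Df}_2<\mathrm{Df}_1$. Since the rank is infinite, $\mathrm{Df}_1$ decreases continuously from $\infty$ to $0$ as $\kappa$ runs over $(0,\infty)$.

## 3. Deterministic Equivalent Error at Fixed Renormalized Ridge

### 3.1 The Risk Estimate

The theorem of Ruben et al. concerns the deterministic quantity $E_g^K$ defined by eqs. 1–4 below. These definitions are all that our proof uses.

The renormalized ridge $\kappa$ (their $\kappa_2$) is the solution of
$$\lambda=\frac{\kappa}{N}(P-\mathrm{Df}_1)(N-\mathrm{Df}_1),\qquad \mathrm{Df}_1(\kappa)\le\min(P,N).\tag{1}$$
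With
$$\rho\equiv\frac{N-\mathrm{Df}_1}{N-\mathrm{Df}_2},\qquad \gamma_1\equiv\frac{(1-\rho)\mathrm{Df}_1+\rho\,\mathrm{Df}_2}{P},\qquad \gamma_2\equiv\frac{\mathrm{Df}_2}{P},\tag{2}$$
the risk of one member and its squared bias $B$ (their $\mathrm{Bias}_z^2$) are
$$E_g^1=\frac{-\rho\kappa^2\,\mathrm{tf}_1'+(1-\rho)\kappa\,\mathrm{tf}_1+\sigma_\epsilon^2}{1-\gamma_1},\qquad B=\frac{-\kappa^2\,\mathrm{tf}_1'+\sigma_\epsilon^2}{1-\gamma_2}.\tag{3}$$
The risk of the ensemble is
$$E_g^K(P,N,\lambda)=B+\frac1K\,(E_g^1-B).\tag{4}$$

Call $\kappa$ *admissible* if $\mathrm{Df}_1(\kappa)\le\min(P,N)$. The admissible values form a half-line $[\kappa_0,\infty)$ with $\kappa_0>0$. On it, the expression for $\lambda$ in eq. 1 increases continuously from $0$ to $\infty$. Tuning $\lambda\ge0$ is thus the same as choosing an admissible $\kappa$.

### 3.2 Each Member Forfeits a Fixed Number of Features

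Fix an admissible $\kappa$. Put $\Delta\equiv\mathrm{Df}_1-\mathrm{Df}_2$ and $Q\equiv P-\mathrm{Df}_2$, so that $0<\Delta\le Q$. Put also
$$S\equiv\sigma_\epsilon^2-\kappa^2\,\mathrm{tf}_1'=\sigma_\epsilon^2+\sum_t\frac{\bar w_t^2\eta_t\,\kappa^2}{(\eta_t+\kappa)^2}>0,\qquad T\equiv\kappa\,\mathrm{tf}_1+\kappa^2\,\mathrm{tf}_1'=\kappa\,\mathrm{tf}_2\ge0 .$$
In this notation, eqs. 2 and 3 read
$$1-\rho=\frac{\Delta}{N-\mathrm{Df}_2},\qquad B=\frac{PS}{Q},\qquad E_g^1=\frac{QB+(1-\rho)PT}{Q-(1-\rho)\Delta}.$$
Subtract $B$, then multiply numerator and denominator by $(N-\mathrm{Df}_2)/Q$:
$$E_g^1-B=\frac{(1-\rho)(PT+\Delta B)}{Q-(1-\rho)\Delta}=\frac{C}{N-N_0},\tag{5}$$
where
$$C\equiv\frac{\Delta\,(PT+\Delta B)}{Q}>0,\qquad N_0\equiv\mathrm{Df}_2+\frac{\Delta^2}{Q}.\tag{6}$$
Since $\Delta\le Q$,
$$0<N_0\le\mathrm{Df}_2+\Delta=\mathrm{Df}_1\le\min(P,N).\tag{7}$$
Substituting eq. 5 into eq. 4 gives
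$$\boxed{\;E_g^K=B+\frac{C}{M-KN_0}\;}\tag{8}$$
Here $B$, $C$ and $N_0$ depend only on $\kappa$, $P$ and the task.

By eq. 7 the denominator is nonnegative. It vanishes only if $\mathrm{Df}_1=P=N$, which is the interpolation peak $\lambda=0$, $N=P$. There the risk takes its limiting value $+\infty$.

## 4. No Free Lunch from Dividing the Budget

Adding members at fixed $M$ shrinks both the denominator in eq. 8 and the set of admissible $\kappa$. Neither change can lower the optimal risk. This gives Theorem 5.1 of Ruben et al. (2025).

**Theorem 4.1 (No free lunch).** *Fix $P$, $M$, a noise level $\sigma_\epsilon^2\ge0$, and any task whose spectrum has infinite rank. If $K'<K$, then*
$$\inf_{\lambda\ge0}E_g^{K'}(P,M/K',\lambda)\;\le\;\inf_{\lambda\ge0}E_g^{K}(P,M/K,\lambda).$$
*If $\sum_t\bar w_t^2\eta_t>0$, both infima are attained and the inequality is strict.*

**Remark 4.2.** The original statement has $\min$ in place of $\inf$. The distinction matters only for pure noise, where both sides equal $\sigma_\epsilon^2$ and are approached as $\lambda\to\infty$.

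**Remark 4.3.** Ruben et al. observe that, at constant bias, width reduces variance faster than ensembling does. Eq. 8 gives the exchange rate. At equal $\kappa$, an ensemble of $K$ members has exactly the risk estimate of one model of width $M-(K-1)N_0$.

The proof is completed in Appendix A.1. The same comparison allows $P$ and $M$ to vary as well.

**Corollary 4.4.** *If $P'\ge P$, $N'\ge N$ and $K'N'\ge KN$, then*
$$\inf_{\lambda\ge0}E_g^{K'}(P',N',\lambda)\le\inf_{\lambda\ge0}E_g^{K}(P,N,\lambda).$$
*The inequality is strict if the task has a learnable component and $(K',N',P')\neq(K,N,P)$.*

**Remark 4.5.** The case $K'\ge K$ is the "more is better" theorem of Ruben et al., and the case $K=K'=1$ is due to Simon et al. (2023). The corollary is proved in Appendix A.2.

## 5. Near-Optimality of Overparameterized Ensembles

Ruben et al. also show that, to leading order in $\lambda$ and $1/N$ and without noise, the risk of an overparameterized ensemble depends on $K$ and $N$ only through $KN$. Eq. 7 explains this: no member forfeits more than $P$ features. The resulting bound needs no expansion and no assumption on the noise or the optimal ridge.

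Write $E_*^K\equiv\inf_\lambda E_g^K(P,M/K,\lambda)$. Let $E_*^{\rm ker}\equiv\inf\{B(\kappa):\mathrm{Df}_1(\kappa)\le P\}$, the optimal risk in the kernel limit $N\to\infty$.

**Corollary 5.1.** *If $N=M/K>P$, then*
$$0\le E_*^1-E_*^{\rm ker}\le E_*^K-E_*^{\rm ker}\le\frac{M-P}{M-KP}\,\bigl(E_*^1-E_*^{\rm ker}\bigr).$$

The factor on the right is less than $N/(N-P)$. For example, if $N\ge11P$, dividing the budget raises the excess risk over the kernel limit by at most ten percent, whatever the number of members. The proof is in Appendix A.3.

## 6. Discussion

Our argument shares its starting point with Appendix C of Ruben et al. (2025), which credits the comparison at fixed $\kappa$ to Simon et al. (2023). That appendix also rewrites the numerator of $E_g^1$ using $\mathrm{tf}_2$ and uses the expression above for $1-\rho$. The simplification comes from keeping $E_g^1-B$ as one fraction, in which $N$ occurs only once.

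Eq. 5 is a rearrangement of a known risk formula, and its denominator has precedents. For $\lambda=0$ and $N>P$ we have $N_0=P$ and $C=P(\kappa\,\mathrm{tf}_1+\sigma_\epsilon^2)$. This is the familiar $1/(N-P)$ divergence of ridgeless regression with random projections (Bach, 2023). At any ridge, eq. 1 gives $d\lambda/d\kappa=Q(N-N_0)/N$, and Jacot et al. (2020) already tied the variance of random-feature predictors to the derivative of an effective ridge. Patil & LeJeune (2024) write the risk of a sketched ensemble as a ridge risk plus a term proportional to $1/K$. Width and ensembling have also been compared for gradient-trained models (Bordelon et al., 2024) and for overparameterized models without Gaussian assumptions (Dern et al., 2025).

Like the original theorem, our results concern the deterministic equivalent of an ensemble of identically distributed members. They do not address how closely that estimate tracks the risk at finite $N$ and $P$.

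## 7. Conclusion

At fixed renormalized ridge, the variance of a random feature ensemble is inversely proportional to $M-KN_0$. The no free lunch theorem follows from $N_0>0$, and the near-optimality of overparameterized ensembles follows from $N_0\le P$.

## A. Proofs of Theorem 4.1 and Its Corollaries

### A.1 "No Free Lunch" Theorem

**Comparison.** Let $\kappa$ be admissible for $K$ members. Since $M/K'>M/K$, it is also admissible for $K'$ members. By eq. 7, $M-K'N_0>M-KN_0\ge0$. As $C>0$, eq. 8 gives, at this $\kappa$,
$$E_g^{K'}=B+\frac{C}{M-K'N_0}<B+\frac{C}{M-KN_0}=E_g^K .$$
Taking infima gives the weak inequality. Taking $\kappa$ to be a minimizer of $E_g^K$ gives the strict one.

**Existence of a minimizer.** Suppose $\bar w_s^2\eta_s>0$ for some $s$, and fix any $K$, $N$, $P$. By eq. 8, $E_g^K$ is a continuous map from $[\kappa_0,\infty)$ to $(0,\infty]$. As $\kappa\to\infty$, we have $\mathrm{Df}_1\le\kappa^{-1}\sum_t\eta_t=O(\kappa^{-1})$. The series also give $\Delta\le\mathrm{Df}_1$, $\mathrm{Df}_2\le\mathrm{Df}_1^2$, $T\le R\,\mathrm{Df}_1$ and $S\le R$. Hence $B=S+O(\kappa^{-2})$, $C=O(\kappa^{-2})$ and $N_0\to0$, so
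$$E_g^K=S+O(\kappa^{-2}).$$
Now $S\to R$ by dominated convergence, while
$$R-S\ \ge\ \bar w_s^2\eta_s\Bigl(1-\frac{\kappa^2}{(\eta_s+\kappa)^2}\Bigr)\ \ge\ \frac{\bar w_s^2\eta_s^2}{\eta_s+\kappa}.$$
Thus $E_g^K$ tends to $R$ and is strictly below $R$ for large $\kappa$. It therefore attains its minimum on $[\kappa_0,\infty)$. ∎

### A.2 "More is Better" Corollary

Any $\kappa$ admissible for $(P,N)$ is admissible for $(P',N')$. Hold it fixed and write eq. 8 as
$$E_g^K=B+\frac{C}{KN\,(1-N_0/N)}.$$
Both $1/Q$ and $P/Q$ decrease strictly with $P$, and hence so do $B$, $C$ and $N_0$. On passing to $(K',N',P')$, therefore, $B$ and $C$ do not increase, and the two nonnegative factors $KN$ and $1-N_0/N$ do not decrease. This proves the weak inequality.

If the task has a learnable component, take $\kappa$ optimal for $(K,N,P)$, as Appendix A.1 allows. The risk there is finite, so both factors are positive. If the triples differ, then $B$ strictly decreases or one of the factors strictly increases. ∎

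### A.3 Near-Optimality Corollary

Since $M\ge N>P$, admissibility means $\mathrm{Df}_1\le P$ for both the ensemble and the single model of width $M$. For such $\kappa$ we have $B\ge E_*^{\rm ker}$, so eq. 8 gives the first inequality. The second is Theorem 4.1. For the third, $N_0\le P$ implies
$$\frac{M-N_0}{M-KN_0}=1+\frac{(K-1)N_0}{M-KN_0}\le1+\frac{(K-1)P}{M-KP}=\frac{M-P}{M-KP}\equiv c .$$
As $c\ge1$,
$$B-E_*^{\rm ker}+\frac{C}{M-KN_0}\le c\,\Bigl(B-E_*^{\rm ker}+\frac{C}{M-N_0}\Bigr).$$
Taking infima over admissible $\kappa$ completes the proof. ∎
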